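# The Price of Unknown Discontinuities in Undiscounted Continuous Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a learner in a continuous state space loses by not knowing where rewards and transition probabilities jump. Suppose they are constant on each of $K$ intervals, with $A$ actions and bias span $H$. For known intervals the optimal regret after $T$ steps is of order $\sqrt{HKAT}$. We show that for unknown intervals it is $HAK^{3/4}\sqrt T$, up to logarithmic factors. The intervals may be arbitrarily short. We require bounded transition densities, and a horizon exceeding a polynomial in the problem parameters and the inverse size of the smallest jump. A coarser bound covers arbitrarily small jumps and Hölder continuous pieces.

## 1 Introduction

Control problems often have thresholds at which the dynamics change abruptly, and a learner is rarely told where they are. Regret bounds for continuous state spaces usually exclude this situation. Ortner and Ryabko [1] analyzed undiscounted learning in Markov decision processes (MDPs) under Hölder continuity, and later refinements of their algorithm UCCRL keep this assumption [2, 3]. In Remark 9 of [1] they note that finitely many discontinuities do no harm if the learner knows them, because the state aggregation can be aligned with them. We ask what happens if the learner does not know them.

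The effect is isolated by the piecewise constant case, which is also the setting of the lower bound in [1]. With $K$ known pieces this is a finite MDP. In the weakly communicating case its minimax regret is $\tilde\Theta(\sqrt{HKAT})$ for large $T$ [4, 5, 6].

For unknown pieces, two general approaches are available. Selecting among candidate aggregations [7] gives bounds polynomial in the number of candidates, which here is exponential in $K$. Bounds for general function approximation [8, 9] grow at least like the square root of an exploration dimension times a log covering number. Both quantities are at least of order $K$ here, so such bounds are at best linear in $K$. Unknown discontinuities have also been studied in smoothed online learning [10, 11]. We know of no lower bound that separates unknown from known discontinuities in undiscounted reinforcement learning.

We show that the minimax regret with unknown pieces is
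$$\tilde\Theta\big(HAK^{3/4}\sqrt T\big),$$
provided that $T$ is polynomially large in the parameters and the inverse jump size. Thus the dependence on each of $H$, $A$ and $K$ changes, but the dependence on $K$ stays below what the general bounds can give.

The exponent $3/4$ arises as follows. A short piece can hide among the successors of any of $KA$ state-action pairs, so each of them has to be searched. Recognizing such a piece only requires *testing* a transition distribution, which takes about $\sqrt K$ samples, whereas learning it would take $K$. The regret is governed by the square root of the product $K\cdot\sqrt K$.

Our algorithm combines optimism with random audits of visited states, using the identity test of Diakonikolas, Kane and Nikishkin [12]. Testing has played a related role in supervised learning from several distributions [13].

## 2 Preliminaries

We consider an MDP with state space $[0,1)$ and $A\ge2$ actions. Action $a$ in state $s$ gives a reward in $[0,1]$ with mean $r(s,a)$ and a next state drawn from $p(\cdot|s,a)$. We write $pf$ for $\int f\,dp$ and call $\omega(s,a)=(r(s,a),p(\cdot|s,a))$ a *row*. The distance between rows $\omega=(r,p)$ and $\omega'=(r',p')$ is
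$$\|\omega-\omega'\|:=\max\Big\{|r-r'|,\ \sup_U|p(U)-p'(U)|\Big\},$$
where $U$ ranges over unions of at most $K$ intervals.

**Assumption 1.** The state space is partitioned into at most $K$ intervals, the *pieces*, on each of which $\omega(\cdot,a)$ is constant for every $a$.

**Assumption 2.** There is $\gamma\in(0,1]$ such that any two rows $\omega(s,a)$, $\omega(s',a)$ of the same action are equal or have distance at least $\gamma$.

**Assumption 3.** All transition distributions have densities bounded by $\Lambda$.

**Assumption 4.** There are $H\ge1$, a number $\rho^*$ and a measurable bias function $\lambda:[0,1)\to[0,H]$ with
$$\rho^*+\lambda(s)=\max_a\{r(s,a)+p(\cdot|s,a)\lambda\}\quad\text{for all }s.\tag{1}$$

Given Assumption 1, Assumption 2 always holds for some $\gamma$. It restricts neither the lengths of the pieces nor the differences between actions. The bound $\Lambda$ will enter only logarithmically. By (1), $\rho^*$ is the optimal average reward and $\lambda$ is constant on pieces. Integrating over the level sets of $\lambda$ gives
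$$|r+p\lambda-r'-p'\lambda|\le2H\|\omega-\omega'\|.\tag{2}$$

The learner knows $K,H,\gamma,\Lambda$ and the horizon $T$, but not the pieces. Its *regret* is $T\rho^*-\sum_{t\le T}r_t$, where $r_t$ is the reward at step $t$. For a confidence parameter $\delta$ let $\iota:=\lceil c_0\log(KA\Lambda T/\delta)\rceil$, with a large absolute constant $c_0$. The notation $\tilde O$ hides a fixed power of $\iota$.

By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, the empirical row of $n$ samples from $\omega$ is within $2K\sqrt{\iota/n}$ of $\omega$ with probability at least $1-e^{-\iota}$.

For testing we use Theorem 1 of [12]. For distributions $p,q$ on a finite ordered set, let $\|p-q\|_{\mathcal A_k}$ be the maximum of $\sum_i|p(I_i)-q(I_i)|$ over partitions into at most $k$ intervals $I_i$. The theorem states that, for explicitly given $p$, $O(\sqrt k/\varepsilon^2)$ samples from $q$ distinguish $q=p$ from $\|p-q\|_{\mathcal A_k}\ge\varepsilon$ with probability at least $2/3$.

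**Lemma 5.** *There are absolute constants $c_1\ge1$ and $0<c_2\le1/16$ such that the following test exists for every $\varepsilon\in(0,1]$. It receives an empirical row $\bar\omega=(\bar r,\bar p)$ and $m_\varepsilon:=\lceil c_1\iota\sqrt K/\varepsilon^2\rceil$ fresh samples from a row $\omega$. With probability at least $1-e^{-\iota}$, it rejects if $\|\omega-\bar\omega\|\ge\varepsilon/4$ and accepts if $\|\omega-\bar\omega\|\le c_2\varepsilon^3/\sqrt K$.*

*Proof.* For the rewards, reject if the sample mean differs from $\bar r$ by more than $\varepsilon/8$. For the transitions, use quantiles of $\bar p$ to cut $[0,1)$ into $O(K/\varepsilon)$ bins, each a point or an interval of $\bar p$-mass at most $\varepsilon/(32K)$. Apply the test of [12] to the binned distributions, with $k=2K+3$ and distance $\varepsilon/4$.

Suppose $|p(U)-\bar p(U)|\ge\varepsilon/4$. Passing to the complement if necessary, we get a union of at most $K+1$ intervals on which $p$ exceeds $\bar p$ by $\varepsilon/4$. Enlarging it to a union of bins adds $\bar p$-mass at most $\varepsilon/8$. So the binned $\mathcal A_k$-distance is at least $\varepsilon/4$.

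In the second case of the lemma, the binned distributions have total variation distance $O(c_2\varepsilon^2/\sqrt K)$. For small $c_2$, the samples of one run can then be coupled with samples from the binned $\bar p$ with probability $11/12$. A majority vote over $O(\iota)$ runs finishes the proof. ∎

## 3 Algorithm

The algorithm UCRL-Audit aggregates states into *cells*, which it halves when a test shows that they are not homogeneous. As in UCCRL [1] and REGAL [15], it plans optimistically under a span constraint. It also searches for hidden pieces by *auditing* randomly selected states.

**Parameters.** Let $D:=\lceil\log_2(2K\Lambda T/\delta)\rceil$ and $\bar K:=2KD+1$. Dyadic intervals are always understood to have length at least $2^{-D}$. The *levels* are $\varepsilon=\frac12,\frac14,\dots,\varepsilon_0$, where $\gamma/4<\varepsilon_0\le\gamma/2$. Choose $n_0=O(\iota K^3/\gamma^6)$ such that
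$$n_0\ge m_{\varepsilon_0},\qquad 2K\sqrt{\iota/n_0}\le c_2\varepsilon_0^3/\sqrt K,\tag{3}$$
and set
$$n_1:=n_0+\bar Km_{\varepsilon_0},\quad u:=\frac{\sqrt T}{AK^{3/4}},\quad W:=\lceil T^{0.9}\rceil,\quad\theta:=\frac uW,\quad\ell:=\lceil T^{0.7}\rceil,\quad\beta:=T^{0.45}.$$

**Pairs.** A *pair* $z=(B,a)$ consists of a cell and an action. It is visited when $a$ is chosen in a state of $B$ while $B$ is a current cell. Let $N(z)$ be the number of visits and $(\hat r_z,\hat p_z)$ their empirical row. The empirical row of the first $n_0$ visits is the *reference* $\bar\omega_z$. A current pair is *ripe* if $N(z)\ge n_1$. Each pair has a counter $k(z)$, initially $0$.

A function $Q$ on the current pairs defines values and gaps by
$$h(s):=\max_aQ(B,a)\ \text{ for }s\in B,\qquad g(B,a):=\max_{a'}Q(B,a')-Q(B,a).$$

**Channels.** A *channel* $c=(z,z',\varepsilon)$ consists of a ripe *source* $z$, a ripe *target* $z'=(B,a)$ and a level. It serves to check action $a$, at precision $\varepsilon$, on the successors of $z$ that lie in $B$. It has a counter $w(c)$, initially $0$. The channel is *full* if $w(c)\ge(1+k(z))W$. It is *open* if it is not full and $g(z')\le6H\varepsilon$. Thus actions with large gaps are checked only coarsely.

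**Audits.** Consider an audit of a point $x\in B$ on this channel. Its *intervals* are the dyadic $I$ with $x\in I\subseteq B$. It has up to two stages.

1. The first stage lasts for $\ell$ further visits to $z$, or until $B$ is split. The audit *requests* action $a$ on each of its intervals whose test for $z'$ and $\varepsilon$ (step 3 below) has not yet been performed. If $B$ is not split, the audit ends with this stage.
2. If $B$ is split, a second stage follows for another $\ell$ visits to $z$. The audit requests $a$ on each of its intervals until $a$ has been chosen there $n_0$ times since the split. At the end it takes the smallest interval that has these $n_0$ samples, if there is one. If their empirical row has distance at least $\varepsilon/2$ from $\bar\omega_{z'}$, the audit is *positive* and $k(z)$ is increased by one.

An audit whose source is no longer visited keeps running.

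> **Algorithm 1: UCRL-Audit**
>
> **Initialization.** Take one arbitrary step and discard it. Start with the single cell $[0,1)$.
>
> **For each episode:**
>
> **Compute values.** Choose $\rho\in[0,1]$ and $Q$ with values in $[-1,H]$ that maximize $\rho$ subject to
> $$\rho+Q(z)\le\hat r_z+\hat p_zh+b(z)\quad\text{for all ripe }z,\tag{4}$$
> $$b(z):=\frac{50H\iota^2}{u}+2H\sqrt{\frac{\iota}{N(z)}}+\frac{\beta}{N(z)}+\sum_{c\text{ open with source }z}\frac{\beta}{1+w(c)}.$$
>
> **Repeat for each step $t$:**
>
> 1. If actions are requested at $s_t$, choose uniformly among the distinct requested actions. Otherwise choose an action with gap $0$. Observe $r_t$ and $s_{t+1}$, and let $z_t$ be the visited pair.
> 2. For each open channel $c=(z_t,(B,a),\varepsilon)$, increase $w(c)$ by one. If $s_{t+1}\in B$, start an audit of $s_{t+1}$ on $c$ with probability $\theta\varepsilon$.
> 3. For each dyadic subinterval $I$ of the cell of $z_t$ and each level $\varepsilon$, count the visits to $z_t$ in $I$, omitting the first $n_0$ visits to $z_t$. When the count reaches $m_\varepsilon$, test these samples against $\bar\omega_{z_t}$ by Lemma 5. If a test rejects, replace the cell by its halves, whose pairs start without data.
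> 4. End the audit stages that are due.
>
> **Until** a cell is split, a pair becomes ripe, a channel becomes full, some $k(z)$ changes, or some $N(z)$ or $w(c)$ reaches a power of two.

In (4), openness refers to the candidate $Q$. The maximum exists, since $(\rho,Q)=(0,0)$ is feasible and $b$ is upper semicontinuous in $Q$. We do not claim that it can be computed efficiently. The set of open channels is constant during an episode.

The counters $k(z)$ follow the idea of the Good–Turing estimate [14]: the number of discoveries among the successors of $z$ bounds the mass that remains undiscovered there. A discovery therefore renews the search for one source only.

## 4 Regret Bounds

**Theorem 6.** *There is an absolute constant $C$ such that under Assumptions 1–4 and for $T\ge(KAH\iota/\gamma)^C$, with probability at least $1-\delta$ the regret of UCRL-Audit is*
$$\tilde O\big(HAK^{3/4}\sqrt T\big).$$

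Undiscovered pieces cost about $H/u$ per step. At level $\varepsilon$, about $\varepsilon u$ points are audited for each of $KA$ sources and $A$ actions. Each audit takes about $\sqrt K/\varepsilon^2$ samples at cost $H\varepsilon$. Our choice of $u$ balances the resulting terms $HT/u$ and $HuA^2K^{3/2}$. The proof is in Section 5.

**Remark 7 (unknown jump size).** The parameter $\gamma$ appears only in the condition on $T$. With input $\gamma=T^{-1/(2C)}$, the bound holds for all MDPs that satisfy Assumption 2 with this value, as soon as $T\ge(KAH\iota)^{2C}$.

The bound is optimal in all four parameters.

**Theorem 8.** *There is an absolute constant $C$ such that the following holds for $K\ge64$, $A\ge2$, $H\ge2$ and $T\ge(KAH)^C$. For every algorithm there is an MDP satisfying Assumptions 1–4 with $\gamma=1/2$ and $\Lambda=T^4$ on which the expected regret is*
$$\Omega\big(HAK^{3/4}\sqrt T/\log K\big).$$
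*The rewards may be deterministic and known to the learner.*

*Proof.* We combine three familiar devices: a selection tree as in [4], a combination lock, and the birthday argument from distribution testing. Put
$$d:=\lceil\log_2K\rceil,\qquad k:=\lfloor K/(8d)\rfloor\ge1,\qquad q:=\big\lceil\sqrt{k/(20d)}\big\rceil.$$
Then $q=\Omega(\sqrt K/d)$ and $q(q-1)\le k/(10d)$. Take a complete binary tree whose number of leaves lies in $(K/16,K/8]$, and let $F$ be $A$ times this number. Set $G:=\lceil\sqrt{T/(qFAd)}\rceil$.

*The base MDP.* Divide $[0,1)$ into zones of equal length: one for each tree node, $F$ adjacent *fields*, $d$ *corridors*, a *good* zone and a *bad* zone. Moving to a set means moving to a uniformly random point of it. The reward is $1$ in the good zone, $0$ in the bad zone and $1/2$ elsewhere. The learner starts at the root, and the transitions are as follows.

- At inner nodes, action $1$ leads to the left child and all other actions lead to the right child. The $F$ leaf-action pairs lead to the $F$ fields.
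- In a field, action $1$ leads to the root. Every other action is a *probe* and leads to corridor $1$.
- Corridor $i$ leads to corridor $i+1$, and corridor $d$ leads to the bad zone.
- The good and bad zones lead to the root with probability $2/H$, and otherwise to themselves.

*The alternatives.* Cut each field into $G$ equal parts and each corridor into $T^3$ equal slots. Choose independently and uniformly a part $U$ of a field, an action $a_0^*\ne1$, a password $a_1^*,\dots,a_d^*$ of actions, and a set $V_i$ of $k$ slots in each corridor $i$. Change the base MDP so that $a_0^*$ leads from $U$ to $V_1$, action $a_i^*$ leads from $V_i$ to $V_{i+1}$ for $i<d$, and $a_d^*$ leads from $V_d$ to the good zone.

*The assumptions hold.* There are at most $K/4+5+d(2k+1)\le K$ pieces. Distinct rows have distance at least $1/2$, and the densities are at most $T^4$.

Let $\sigma:=\rho^*-1/2$, which is $0$ in the base MDP. In an alternative, an excursion from the root reaches the good zone with probability at most $1/G+dk/T^3$. On the other hand, consider the policy that heads for the field containing $U$, probes only in $U$, and uses the correct actions. Its excursions gain $H/(4G)$ over the baseline $1/2$ in expectation and have expected length at most $d$. Hence
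$$\frac{H}{4Gd}\le\sigma\le H\Big(\frac1G+\frac{dk}{T^3}\Big).$$
Every policy reaches the root within expected time $2d+H/2$. So (1) is solved, up to a shift, by the maximal expected sum of $r-\rho^*$ until the root is reached. For large $C$ we have $\sigma(2d+H/2)\le H/2$. This sum then lies in $[-3H/4,H/4]$, and Assumption 4 holds.

*Many probes.* Let $n$ be the expected number of probes in the base MDP. Each probe is followed by $H/2$ steps in the bad zone on average, and only the last such stay can be cut off by the horizon. So the regret is at least $(n-1)H/4$. If $n>qF(A-1)G/10$, this is $\Omega(HqFAG)$.

*Few probes.* Otherwise, run the algorithm on the base MDP and draw $U,a_0^*,\dots,a_d^*$ independently of the run. A *hit* is a choice of $a_0^*$ in $U$. The expected number of hits is at most $q/10$. Call the trajectory *clean* if it has at most $q$ hits, no hit is followed by the whole password, and no slot is visited twice. This has probability at least
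$$1-\tfrac1{10}-\tfrac q{10}A^{-d}-\tfrac1T\ge\tfrac34.$$

Fix $U,a_0^*,\dots,a_d^*$ and a clean trajectory. Let $x_i\le q$ be the number of visits to corridor $i$ that follow a hit and the actions $a_1^*,\dots,a_{i-1}^*$. Suppose each $V_i$ contains the slots of these visits and no other visited slot. Then the likelihood ratio of the trajectory, alternative against base, is $\prod_i(T^3/k)^{x_i}$. A random $V_i$ has this property with probability at least
$$\Big(\frac k{T^3}\Big)^{x_i}\Big(1-\frac{q(q-1)}{2k}\Big)\Big(1-\frac{2k}{T^2}\Big).$$
Averaged over the sets $V_i$, the likelihood ratio is therefore at least $0.9$.

Trajectories of the base MDP never enter the good zone. Consequently, in some alternative the good zone is avoided for all $T$ steps with probability at least $0.9\cdot\frac34\ge\frac23$. Every step before entering it has regret at least $\sigma$, and by (1) the expected regret afterwards is at least $-H$. So the expected regret is at least $HT/(6Gd)-H$.

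In both cases the regret is $\Omega(H\sqrt{qFAT/d})$, which is the claimed bound. ∎

**Remark 9 (comparison to known discontinuities).** The MDPs above are unichain, so a learner who is told the pieces has regret $\tilde O(\sqrt{HKAT})$ [5, 6]. Withholding the pieces costs a factor of order $\sqrt{HA}\,K^{1/4}$. In particular, the linear dependence on $H$ in the bound for UCCRL, which can be avoided in finite MDPs, becomes necessary.

For completeness we give a coarser bound that needs no lower bound on the jumps and allows Hölder continuous pieces.

**Proposition 10.** *Let Assumptions 3 and 4 hold. Instead of Assumptions 1 and 2, suppose that for known $L\ge0$ and $\alpha\in(0,1]$, and all $s,s'$ in the same one of $K$ unknown intervals,*
$$|r(s,a)-r(s',a)|\le L|s-s'|^\alpha,\qquad\|p(\cdot|s,a)-p(\cdot|s',a)\|_1\le L|s-s'|^\alpha.$$
*Put $\kappa:=A^2(K+(AL)^{1/\alpha})$. For every positive integer $n\le T$ there is an algorithm that with probability at least $1-\delta$ has regret*
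$$\tilde O\Big(H\sqrt\kappa\,\big(\sqrt{(K+n)AT}+Ln^{-\alpha}T\big)\Big).$$

**Remark 11 (small jumps and Hölder pieces).** For $L=0$ this gives $\tilde O(HA^{3/2}K\sqrt T)$. So without Assumption 2 the dependence on $H$ and $T$ is still determined, but a gap remains in $A$ and $K$. For $L>0$, taking $n\approx T^{1/(1+2\alpha)}$ gives the exponent $(1+\alpha)/(1+2\alpha)$. This exponent is already necessary for contextual bandits without discontinuities [16], so a fixed number of unknown discontinuities does not raise it.

## 5 Proof of Theorem 6

We write $\Gamma$ for a factor bounded by a fixed power of $KAH\iota/\gamma$, which may change from line to line. The constant $C$ is chosen so that every such factor is at most $T^{0.01}$. Note that $\theta\le T^{-0.4}$ and $1/\theta\le\Gamma T^{0.4}$. Both $D+1$ and the number of levels are at most $\iota$.

### 5.1 Atoms and Failing Confidence Bounds

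Call a dyadic interval *pure* if it is contained in a piece, and an *atom* if it is a maximal pure dyadic interval. There are fewer than $K$ impure dyadic intervals of each length. Hence at most $\bar K$ dyadic intervals are $[0,1)$ or halves of impure ones, and the atoms are among these. Every transition distribution gives mass at most $K\Lambda2^{-D}\le\delta/(2T)$ to the complement of the atoms. So with probability at least $1-\delta/2$, all states after the discarded step lie in atoms.

We use a standard multiplicative martingale bound. Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. With probability at least $1-2Te^{-\iota}$, on every window of consecutive steps,
$$\sum X_t\le2\sum\bar X_t+\iota,\qquad\sum\bar X_t\le2\sum X_t+2\iota.\tag{5}$$

We assume from now on that all states lie in atoms and that the following hold:

- inequality (5) for each sequence of indicators used below;
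- the guarantees of Section 2 for all tests, references and second-stage empirical rows on pure intervals;
- the Hoeffding, Bernstein and Azuma–Hoeffding bounds used in Sections 5.2 and 5.6.

Samples are always selected before their outcome is seen, so these bounds apply. Each event is specified by a bounded number of dyadic intervals, pieces, actions, levels and sample sizes. There are thus $(2^DAT)^{O(1)}$ events, and for large $c_0$ the total failure probability is at most $\delta$.

### 5.2 Cells and Their Types

By (3) and Lemma 5, a pure cell is never split. Hence at most $\bar K$ cells are ever created, and every atom lies within one current cell.

The *type* $\omega_z=(r_z,p_z)$ of a ripe pair $z=(B,a)$ is a row of action $a$ nearest to $\bar\omega_z$. When $z$ becomes ripe, some atom has received $m_{\varepsilon_0}$ samples after the reference and has passed its test. Therefore $\|\omega_z-\bar\omega_z\|<\varepsilon_0/4$. By Assumption 2, every other row of action $a$ has distance at least $\varepsilon_0$ from $\bar\omega_z$.

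Call a visit to $z$ *foreign* if its row is not $\omega_z$. After the reference is complete, $m_{\varepsilon_0}$ foreign visits in one atom cause a split. So $z$ has at most $n_1$ foreign visits in total. Applying Hoeffding's and Bernstein's inequalities to the other visits, we get for all ripe $z$ and all atoms $J$
$$|\hat r_z+\hat p_z\lambda-r_z-p_z\lambda|\le2H\sqrt{\iota/N(z)}+\Gamma/N(z),\tag{6}$$
$$|\hat p_z(J)-p_z(J)|\le\Gamma\sqrt{p_z(J)/N(z)}+\Gamma/N(z).\tag{7}$$

### 5.3 The Outcome of Audits

Let $\nu:=4An_0$. A requested action is chosen with probability at least $1/A$. By (5), during $\nu$ visits to an atom $J$ at which $a$ is requested, $a$ is chosen at least $n_0$ times. Again by (5), any $v$ consecutive visits to a ripe pair $z$ lead at least $\nu+1$ times into $J$, provided that
$$(v-n_1)\,p_z(J)\ge4\nu.\tag{8}$$
At least $\nu$ of these arrivals have been acted on by the time of the $v$-th visit. Call $J$ *heavy* for $z$ if $p_z(J)\ge T^{-0.65}$. In that case (8) holds with $v=\ell$.

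For a target $z'=(B,a)$ and an atom $J\subseteq B$, let $\Delta(z',J):=\|\omega(J,a)-\bar\omega_{z'}\|$.

**Lemma 12.** *Consider an audit on $(z,z',\varepsilon)$ whose point lies in an atom $J$ that is heavy for $z$.*

*(i) If $\Delta(z',J)\ge\varepsilon/4$, then $B$ is split during the first stage. The split occurs within $v$ visits to $z$ for every $v$ satisfying (8), and within $\nu$ visits to $J$.*

*(ii) When the audit ends, it is positive if $\Delta(z',J)\ge\varepsilon$, and it is not positive if $\Delta(z',J)<\varepsilon/4$.*

*Proof.* The atom $J$ is one of the intervals of the audit. In the first stage, $a$ is requested on all of $J$ until the test on $J$ has its $m_\varepsilon\le n_0$ samples. In case (i) this test rejects, and the time bounds follow from the preceding paragraph.

In a completed second stage, $J$ receives $n_0$ samples. So the verdict uses a subinterval of $J$, whose empirical row is within $\varepsilon/4$ of $\omega(J,a)$ by (3). This gives (ii). ∎

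**Lemma 13.** *The total number of positive audits is $\sum_zk(z)=\tilde O(KA)$, and there are at most $\Gamma$ episodes.*

*Proof.* Fix an action and a level. At most one audit with this action and level starts at each step. The conditional probability that it starts in an atom not heavy for its source is at most $\theta\bar KT^{-0.65}$ at a non-foreign visit, and at most $\theta$ at a foreign one. These probabilities sum to at most $\theta\Gamma T^{0.35}\le1$. By (5), summing over actions and levels, there are $\tilde O(A)$ such audits.

Every other positive audit has $\Delta(z',J)\ge\varepsilon/4$. Fix such a triple $(z',J,\varepsilon)$, and consider the first audit of it for whose source $J$ is heavy. By Lemma 12(i), there are at most $\nu$ further arrivals in $J$ until $B$ is split. Each of them, whatever its source, starts another audit of this triple with probability at most $\theta$. Since $\theta\nu\le1$, inequality (5) allows at most $\iota+2$ further audits.

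An atom lies in at most $D+1$ cells over time, so there are $\tilde O(KA)$ triples. This proves the first claim. The second follows from the stopping rule, because a channel with source $z$ becomes full at most $1+k(z)$ times. ∎

### 5.4 Optimism

For each atom $J$ fix an action $\pi^*(J)$ attaining the maximum in (1). For a channel $c=(z,z',\varepsilon)$ with $z'=(B,a)$, let $U_c$ be the union of the atoms $J\subseteq B$ that are heavy for $z$ and satisfy $\pi^*(J)=a$ and $\Delta(z',J)\ge\varepsilon$.

**Lemma 14.** *At the start of every episode, each current channel $c$ with source $z$ satisfies*
$$p_z(U_c)\le\frac{\Gamma}{\theta(1+w(c))}.\tag{9}$$
*Moreover, for each ripe $z$ and each level $\varepsilon$, the current full channels with this source and level satisfy*
$$\sum_c\varepsilon\,p_z(U_c)\le\frac{4\iota}{u}.\tag{10}$$

*Proof.* Let $J\subseteq U_c$ be an atom and $v:=\lfloor w(c)/2\rfloor$. Suppose that $\theta\varepsilon(v-n_1)p_z(J)\ge4\nu$. By (5), one of the first $v$ visits to $z$ at which $c$ was open started an audit in $J$. At least $v$ visits to $z$ have followed, and (8) holds. By Lemma 12(i), $B$ has been split, a contradiction. Hence $(1+w(c))p_z(J)\le\Gamma/\theta$, and summing over atoms gives (9).

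For (10), let $X_t$ indicate that step $t$ starts an audit on some channel $c$ with source $z$ and level $\varepsilon$, at a point of $U_c$. At any given time these sets $U_c$ are disjoint. So at a non-foreign visit to $z$,
$$\bar X_t=\theta\varepsilon\sum_{c\text{ open}}p_z(U_c).$$
Sum over the steps up to the visit to $z$ that has been followed by exactly $2\ell$ further visits. If there is no such visit, no channel is full. By Lemma 12, all audits counted have ended and were positive, so $\sum X_t\le k(z)$.

Each channel that is now full was open during at least $(1+k(z))W-2\ell-n_1\ge(1+k(z))W/2$ non-foreign visits in this period. Thus (5) gives
$$\tfrac12(1+k(z))\,W\theta\sum_c\varepsilon\,p_z(U_c)\le2k(z)+2\iota.$$
Since $W\theta=u$, this implies (10). ∎

We now show that every episode has $\rho\ge\rho^*$. Define $Q^\circ(z):=r_z+p_z\lambda-\rho^*$ for ripe $z$, and $Q^\circ(z):=H$ otherwise. By (1), its values lie in $[-1,H]$. Let $h^\circ$ and $g^\circ$ be its values and gaps, and let openness refer to $Q^\circ$.

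Consider an atom $J$ in a cell $B$ with $\lambda(J)>h^\circ(J)$, and put $z':=(B,\pi^*(J))$. Then $z'$ is ripe and its type differs from $\omega(J,\pi^*(J))$, so $\Delta(z',J)\ge\varepsilon_0$. Let $\varepsilon$ be the largest level not exceeding $\Delta(z',J)$. The row of $J$ is within $3\varepsilon$ of the type of $z'$, so by (2)
$$\big(\lambda(J)-h^\circ(J)\big)+g^\circ(z')=\lambda(J)-Q^\circ(z')\le6H\varepsilon.$$
Both terms on the left are nonnegative. Hence, for every ripe $z$, the channel $c=(z,z',\varepsilon)$ is full or open. Moreover $J\subseteq U_c$ if $J$ is heavy for $z$. Lemma 14 now yields
$$\sum_Jp_z(J)\,[\lambda(J)-h^\circ(J)]_+\le\Gamma T^{-0.65}+\frac{24H\iota^2}{u}+\sum_{c\text{ open with source }z}\frac{\Gamma}{\theta(1+w(c))}.\tag{11}$$

The measure $\hat p_z$ is supported on the atoms, and (7) implies $\hat p_z(J)\le2p_z(J)+\Gamma/N(z)$. So $\hat p_z(\lambda-h^\circ)$ is at most twice the right-hand side of (11) plus $\Gamma/N(z)$. Using (6), $\Gamma T^{-0.65}\le1/u$ and $\Gamma/\theta\le\beta$, we obtain
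$$\rho^*+Q^\circ(z)=r_z+p_z\lambda\le\hat r_z+\hat p_zh^\circ+b(z).$$
Thus $(\rho^*,Q^\circ)$ is feasible in (4).

### 5.5 Regret Caused by Audits

From now on, $h_t$, $g_t$, $b_t$ and $N_t$ denote the values at the start of the episode containing step $t$. The gap $g_t(z_t)$ vanishes unless the chosen action was requested. Charge each such step to one audit that requested it.

First consider audits that are running at the end of some episode. Each was started within the last $2\ell+1$ visits to its source. By (5) and Lemma 13, there are at most $\Gamma(\theta\ell+1)\le\Gamma T^{0.3}$ of them. Each is charged at most $2(D+1)n_0$ steps, with gap at most $2H$. Their total cost is at most $\Gamma T^{0.3}$.

Every other audit lies within one episode and so has no second stage. At level $\varepsilon$ it is charged at most $(D+1)m_\varepsilon$ steps, each with gap at most $6H\varepsilon$.

To count these audits, fix an action $a$ and a level $\varepsilon$. In terms of the final counters, the conditional probabilities of starting such an audit sum to at most
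$$\theta\Gamma+\theta\varepsilon\sum_z\sum_Bp_z(B)\,w(z,(B,a),\varepsilon)\le1+\varepsilon u(D+1)\sum_z(1+k(z))=\tilde O(\varepsilon uKA).$$
Here $\theta\Gamma$ accounts for foreign visits. We used that each point lies in at most $D+1$ cells over time, and then Lemma 13. Applying (5) and summing over actions and levels gives
$$\sum_tg_t(z_t)\le\tilde O\big(HuA^2K^{3/2}\big)+\Gamma T^{0.3}=\tilde O\big(HAK^{3/4}\sqrt T\big).\tag{12}$$

### 5.6 Summing over Episodes

It remains to bound the estimation error without losing another factor $\sqrt K$. As in sharp analyses of finite MDPs [5, 6], we control the variance of the difference between the optimistic and the true bias. Let $p_t:=p(\cdot|s_t,a_t)$ and
$$e_t:=[\rho^*+h_t(s_t)-r(s_t,a_t)-p_th_t]_+,\qquad f_t:=h_t-\lambda+H+1,\qquad V_t:=p_tf_t^2-(p_tf_t)^2.$$
Both $e_t$ and $f_t$ take values in $[0,3H]$.

For functions $\phi_t$ that are fixed during episodes and bounded by $R$, the Azuma–Hoeffding inequality and telescoping give
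$$\sum_t\big(p_t\phi_t-\phi_t(s_t)\big)\le O(R\sqrt{\iota T})+R\Gamma=\tilde O(R\sqrt T).\tag{13}$$
Taking $\phi_t=h_t$ and treating the reward noise in the same way, we find that the regret is at most $\sum_te_t+\tilde O(H\sqrt T)$.

By (1) we have $f_t(s_t)-p_tf_t\le e_t$, so $f_t(s_t)^2-(p_tf_t)^2\le6He_t$. Hence (13) with $\phi_t=f_t^2$ shows
$$\sum_tV_t\le6H\sum_te_t+\tilde O(H^2\sqrt T).\tag{14}$$

All but $\Gamma$ steps are non-foreign visits to ripe pairs. At such a step, $p_t=p_z$ for $z=z_t$. The function $f_t$ is constant on atoms, and their complement has $p_z$-mass at most $1/T$. Centering $f_t$ at its mean and using (7) and Cauchy–Schwarz, we get for the estimate at the start of the episode
$$|(\hat p_z-p_z)f_t|\le\Gamma\sqrt{V_t/N_t(z)}+\frac{\Gamma}{N_t(z)}\le\frac{V_t}{12H}+\frac{\Gamma}{N_t(z)}.$$
Together with (4), (6) and $\rho\ge\rho^*$, this gives
$$e_t\le g_t(z_t)+2b_t(z_t)+\frac{V_t}{12H}.\tag{15}$$

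The quantities $N(z)$ and $1+w(c)$ at most double within an episode, and each visit to $z$ increases the counters of all its open channels. Summing over visits to ripe pairs,
$$\sum_tb_t(z_t)\le\frac{50H\iota^2T}{u}+\tilde O\big(H\sqrt{KAT}\big)+\Gamma\beta=\tilde O\big(HAK^{3/4}\sqrt T\big).\tag{16}$$
Summing (15) and inserting (12), (14) and (16) yields
$$\sum_te_t\le\tfrac12\sum_te_t+\tilde O\big(HAK^{3/4}\sqrt T\big),$$
which proves the theorem. ∎

## 6 Proof of Proposition 10

We use the least-squares confidence sets of [17, 8] and the coverability argument of [9]. What has to be supplied is a measure that dominates the state distributions. We may assume that $H$ is an integer and that $H,\kappa\le T$. As in Section 5.1, all states after a discarded first step lie in atoms with probability at least $1-\delta/2$. Write $x_t=(s_t,a_t)$.

### 6.1 A Dominating Measure

Cut the pieces into at most $K+(AL)^{1/\alpha}$ intervals, on each of which the transition distributions of any one action differ by at most $1/A$ in $\|\cdot\|_1$. Fix a representative of each interval, and let $\bar s$ be the one for $s$. Put
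$$\mu_0:=\sum_{\bar s,a}p(\cdot|\bar s,a),\qquad q(\cdot|s):=\sum_a\big[p(\cdot|s,a)-p(\cdot|\bar s,a)\big]_+.$$
Then $p(\cdot|s,a)\le\mu_0+q(\cdot|s)$, and $q(\cdot|s)$ has mass at most $1/2$. By iteration, under any policy the law of the state $j$ steps ahead is bounded by $\sum_{i\ge0}\mu_0q^i$ plus a measure of mass $2^{-j}$.

Let $\mu$ be the product of $\sum_i\mu_0q^i$ with the counting measure on actions. Its mass is at most $2\kappa$. Put $j:=\lceil\log_2T\rceil$, and let $d_t$ be the law of $x_t$ given the history up to $x_{t-j}$, with $d_t:=0$ for $t\le j$. Then $d_t$ is the sum of a measure with $\mu$-density $\phi_t\in[0,1]$ and a measure of mass at most $A/T$.

### 6.2 Confidence Sets

Let $\mathcal G$ consist of the functions $g(s,a)$ with values in $T^{-1}\mathbb Z\cap[-2,H+1]$ that are constant in $s$ on each part of a partition into at most $K+2n$ intervals with endpoints in $2^{-D}\mathbb Z$. Let $\mathcal F$ consist of the pairs $f=(\rho,Q)$ with $\rho\in T^{-1}\mathbb Z\cap[0,1]$, $Q\in\mathcal G$ and $-1\le Q\le H$. Both classes have log cardinality $\tilde O((K+n)A)$. Define
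$$h_f:=\max_aQ(\cdot,a),\quad\bar f:=r-\rho+ph_f,\quad e_f:=Q-\bar f,\quad y_t^f:=r_t-\rho+h_f(s_{t+1}).$$

Put $\xi:=H(Ln^{-\alpha}+1/T)$. On the atoms, each $\bar f$ is within $O(\xi)$ of a member of $\mathcal G$: use a dyadic grid of mesh at most $1/n$ and one extra cut for each piece. Approximating $r-\rho^*+p\lambda$ in this way and rounding $\rho^*$ up gives $f^*\in\mathcal F$ with $|e_{f^*}|=O(\xi)$ on the atoms. Let
$$\mathcal L_t(f):=\sum_{i<t}(Q(x_i)-y_i^f)^2-\min_{g\in\mathcal G}\sum_{i<t}(g(x_i)-y_i^f)^2,\qquad E_t(f):=\sum_{i<t}e_f(x_i)^2.$$

The noise $y_i^f-\bar f(x_i)$ is a martingale difference of size $O(H)$. By Hoeffding's lemma and a union bound, with probability at least $1-\delta/4$, for all $f$, $g$ and $t$,
$$\Big|2\sum_{i<t}(g-\bar f)(x_i)\big(y_i^f-\bar f(x_i)\big)\Big|\le\tfrac12\sum_{i<t}(g-\bar f)(x_i)^2+\tilde O\big(H^2(K+n)A\big).$$
Expanding the squares, we find $\chi=\tilde O(H^2(K+n)A+T\xi^2)$ with
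$$\tfrac12E_t(f)-\chi\le\mathcal L_t(f)\le\tfrac32E_t(f)+\chi,\qquad E_t(f^*)\le\chi.$$

The algorithm works in blocks of length $\tau:=\lceil\sqrt{T/\kappa}\rceil$. At the start $t$ of a block it chooses $f$ with the largest $\rho$ subject to $\mathcal L_t(f)\le3\chi$, and then acts greedily with respect to $Q$. Since $f^*$ is feasible, the chosen $f$ has $\rho\ge\rho^*$. It also satisfies $E_t(f)\le8\chi$.

### 6.3 Summing over Blocks

The remaining concentration bounds hold together with probability at least $1-\delta/4$. Let $f_t$ be the hypothesis used at step $t$. Telescoping as in (13) bounds the regret by $\sum_te_{f_t}(x_t)+\tilde O(H\sqrt T+HT/\tau)$.

Except in the first $j$ steps of a block, $f_t$ is known at time $t-j$. Applying the Azuma–Hoeffding inequality to each residue class of $t$ modulo $j$ therefore bounds the regret by
$$\sum_t\int\phi_t|e_{f_t}|\,d\mu+\tilde O(H\sqrt{\kappa T}).$$

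Let $\Phi_t$ be the sum of the $\phi_i$ over all steps of earlier blocks. Apply (5) to the normalized $e_f(x_i)^2$ on each residue class, with $\iota+\log|\mathcal F|$ in place of $\iota$ and a union bound over $f$. Together with the bound $8\chi$, this gives $\int\Phi_te_{f_t}^2\,d\mu=\tilde O(\chi)$.

Since $\Phi_t$ grows by at most $\tau$ per block, we have pointwise
$$\sum_{t:\Phi_t<\tau}\phi_t\le2\tau,\qquad\sum_{t:\Phi_t\ge\tau}\frac{\phi_t^2}{\Phi_t}=O(\log T).$$
By Cauchy–Schwarz,
$$\sum_t\int\phi_t|e_{f_t}|\,d\mu\le O(H\tau\kappa)+\tilde O\big(\sqrt{\kappa T\chi}\big).$$
Inserting $\tau$ and $\chi$ proves the proposition. ∎

## 7 Outlook

Theorems 6 and 8 determine the regret when the jumps are not too small compared to the horizon. We expect the exponent $3/4$ to persist for arbitrarily small jumps, but have only shown that it then lies between $3/4$ and $1$. We have not optimized the polynomial lower bound on $T$, and an efficient implementation of (4) is open.

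In higher dimensions the discontinuities become surfaces. Our proofs suggest that their price depends on how many samples are needed to test a distribution on the possible pieces, so the exponent of $K$ may vary with their geometry.
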